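# A short proof of false discovery rate control by the bootstrap and subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Romano, Shaikh and Wolf (Test 17:417–442, 2008) show that a bootstrap stepdown procedure for a fixed number of hypotheses controls the *false discovery rate* (FDR) asymptotically. Their main assumptions are that the bootstrap is consistent and that the limit law associated with the true null hypotheses is exchangeable, with continuous marginals and connected support. This paper gives a shorter proof. It uses neither the convergence of the critical values nor the fact that false hypotheses are eventually rejected, and it does not need connected support. The same lemma establishes their subsampling procedure, without exchangeability, for i.i.d. data when the null statistics have a limit law with continuous marginals, the other statistics diverge, and the subsample size $b$ satisfies $b\to\infty$ and $b/n\to0$.

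**Keywords** Bootstrap · Exchangeability · False discovery rate · Stepdown procedure · Subsampling

**Mathematics Subject Classification (2020)** 62G09 · 62G20 · 62J15

## 1 Introduction

Consider $s$ null hypotheses that are to be tested from one sample of size $n$. The *false discovery rate* (FDR) of Benjamini and Hochberg (1995) is the expected share of true hypotheses among those rejected. Romano et al. (2008a), henceforth RSW, propose a stepdown procedure whose critical values are computed recursively from the bootstrap, so that they adapt to the dependence among the test statistics. Their main result, Theorem 1, says that the procedure controls the FDR as $n\to\infty$ with $s$ fixed. It assumes a consistent bootstrap, convergent scale estimates, and a null limit law that is exchangeable and has continuous marginals and connected support.

Most of their proof goes into two intermediate claims: every false hypothesis is eventually rejected, and the critical values converge. This paper shows that neither is needed. The first can be skipped because a stepdown procedure that stops before reaching a true hypothesis makes no false rejection. The second can be skipped because the error in a critical value matters only through the probability of the interval that it spans. On that scale, the errors satisfy a linear recursive inequality, (9) below, which gives the theorem. Connected support plays no role, so we obtain the theorem of RSW with one assumption fewer.

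Section 2 fixes notation, and Sect. 3 reviews the original proof and related ideas. Section 4 reduces the problem to the true null hypotheses. The bootstrap theorem is proved in Sect. 5, and its subsampling counterpart is deduced from the same lemma in Sect. 6. Section 7 contains closing comments.

## 2 Setup and notation

The data $X=(X_1,\dots,X_n)$ are governed by a distribution $P$. The hypotheses are $H_1,\dots,H_s$, and the test statistics are $T_n=(T_{n,1},\dots,T_{n,s})$, with large values counting against the null. Write $I=I(P)$ for the set of indices of true hypotheses, $m=|I|$, and $T_{n,I}=(T_{n,i}:i\in I)$. The *false discovery proportion* (FDP) is the number of true hypotheses rejected divided by the total number of rejections, and is zero if nothing is rejected. Thus $\mathrm{FDR}_P=E_P[\mathrm{FDP}]$. Throughout, $s$, $P$ and the level $\alpha\in(0,1)$ are fixed. If $m=0$, the FDR is zero, so in all proofs we take $I=\{1,\dots,m\}$ with $m\ge1$.

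Let $\bar{\mathbb R}=[-\infty,\infty]$. For $x\in\mathbb R^j$, let $x_{(1)}\le\dots\le x_{(j)}$ be its ordered coordinates, and for $c\in\bar{\mathbb R}^j$ put
$$
N(x,c)=\max\{0\le k\le j:\ x_{(i)}\ge c_i\text{ for all } j-k<i\le j\}.
$$
The *stepdown procedure* with critical values $c\in\bar{\mathbb R}^s$ rejects the $N(T_n,c)$ hypotheses with the largest statistics, ties being broken by index. The critical values need not be monotone.

The letter $\rho$ denotes a metric for weak convergence on the Euclidean space at hand. Besides the continuous mapping theorem and Slutsky's lemma, we use the portmanteau theorem in the following form (van der Vaart 1998, Chap. 2). If $W_n$ converges in distribution to $W$, then $\limsup\Pr\{W_n\in D\}\le\Pr\{W\in D\}$ for closed $D$, and $Eh(W_n)\to Eh(W)$ for every bounded Borel function $h$ that is almost surely continuous at $W$.

## 3 Previous work

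The recursive choice of critical values goes back to Troendle (2000), who works with a multivariate $t$-distribution. RSW replace that distribution by a resampling estimate. To our knowledge, theirs is the only published proof of their theorem. They first bound all critical values by a bootstrap quantile of the maximal statistic and analyze this quantile, in order to show that false hypotheses are rejected with probability tending to one. A topological lemma then shows that connected support makes the c.d.f. of each order statistic strictly increasing. From this they derive strict monotonicity of the limiting criteria and, by induction, convergence of an auxiliary sequence of critical values.

We keep two features of their argument: an induction along the recursion, and the observation that the $m$ smallest statistics eventually belong to the true hypotheses. The quantile bound, the topological lemma and the strict monotonicity argument are dropped, and none of their results is invoked.

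Two of our ingredients have precursors in the discussion of RSW. Sarkar and Heller (2008, Sect. 2) relate the quantity being controlled to the case in which all non-null statistics exceed all null statistics; inequality (4) is a pathwise form of this remark. Guo (2008, Sect. 3) writes the bootstrap criterion as a weighted tail probability of a maximum, with a view to computation. This is the factorization (2), and we exploit the lower bound on the weight.

For a single statistic, it is well known that resampling can be justified without a strictly increasing limit c.d.f.; see van der Vaart (1998, Lemma 23.3), Romano and Shaikh (2012, Lemma A.1), and Bücher and Kojadinovic (2019, Sect. 4). Lemma 1 carries this idea through the recursion. The additional point is that a critical value is calibrated on one order statistic and later compared with others, whose laws must therefore be dominated by that of the first.

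## 4 Motivation for the proof

For $1\le j\le s$, $x\in\mathbb R^j$ and $c\in\bar{\mathbb R}^j$, define
$$
L_j(x,c)=\frac{N(x,c)}{\max\{s-j+N(x,c),\,1\}}. \tag{1}
$$
This is the FDP when $s-j$ false hypotheses have been rejected and the procedure continues on $j$ true hypotheses with statistics $x$. It lies in $[0,1]$ and depends on $(x,c)$ only through the $j$ comparisons $x_{(i)}\ge c_i$. It vanishes if $x_{(j)}<c_j$. Otherwise its numerator is at least $1$ and its denominator at most $s$. Hence
$$
L_j(x,c)=w_j(x,c_1,\dots,c_{j-1})\,\mathbf 1\{x_{(j)}\ge c_j\},\qquad 1/s\le w_j\le1, \tag{2}
$$
where $w_j$ is the value of $L_j$ at $c_j=-\infty$.

For a law $Q$ on $\mathbb R^j$, let $\phi_j(Q;c)=\int L_j(x,c)\,Q(dx)$. Given laws $Q_j$ on $\mathbb R^j$, the critical values *generated by* $Q_1,Q_2,\dots$ are defined recursively by
$$
c_j=\inf\{t\in\mathbb R:\ \phi_j(Q_j;c_1,\dots,c_{j-1},t)\le\alpha\}. \tag{3}
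$$
By (2), the function of $t$ in (3) is nonincreasing and tends to zero as $t\to\infty$, so $c_j\in[-\infty,\infty)$. Both procedures of RSW are of this form, with data-dependent laws.

Now take any critical values $\hat c_{n,1},\dots,\hat c_{n,s}$, possibly random, and write $\hat c_n=(\hat c_{n,1},\dots,\hat c_{n,m})$ for the first $m$ of them. Let
$$
A_n=\{T_{n,i}<T_{n,l}\text{ for all } i\in I,\ l\notin I\}.
$$
On $A_n$, the procedure examines all the false hypotheses first. If it fails to reject one of them, then $\mathrm{FDP}=0$. If it rejects them all, then $\mathrm{FDP}=L_m(T_{n,I},\hat c_n)$. Therefore
$$
\mathrm{FDR}_P\le E_P\,L_m(T_{n,I},\hat c_n)+P(A_n^c). \tag{4}
$$
The values $\hat c_{n,m+1},\dots,\hat c_{n,s}$ do not appear in this bound, and nothing has to be proved about them.

## 5 The bootstrap approach

Here the hypotheses are $H_i:\theta_i(P)=\theta_{0,i}$, and the statistics are
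$$
T_{n,i}=\sqrt n\,|\hat\theta_{n,i}-\theta_{0,i}|/\hat\sigma_{n,i}, \tag{5}
$$
where $\hat\theta_{n,i}$ estimates $\theta_i(P)$ and $\hat\sigma_{n,i}$ is a scale estimate, possibly the constant $1$. Let $\hat P_n$ be an estimate of $P$, and let a star mark quantities computed from a sample drawn from $\hat P_n$. Put
$$
Y_{n,i}=\frac{\sqrt n\,(\hat\theta_{n,i}-\theta_i(P))}{\hat\sigma_{n,i}},\qquad
Y^*_{n,i}=\frac{\sqrt n\,(\hat\theta^*_{n,i}-\theta_i(\hat P_n))}{\hat\sigma^*_{n,i}},\qquad
T^*_{n,i}=|Y^*_{n,i}|.
$$
Denote by $J_n(P)$ the law of $(Y_{n,1},\dots,Y_{n,s})$ and by $J_n(\hat P_n)$ the law of $(Y^*_{n,1},\dots,Y^*_{n,s})$ given the data.

Order the indices so that $T_{n,k_1}\le\dots\le T_{n,k_s}$, and let $\hat Q_{n,j}$ be the law of $(T^*_{n,k_1},\dots,T^*_{n,k_j})$ given the data. The *bootstrap procedure* is the stepdown procedure with the critical values generated by $\hat Q_{n,1},\dots,\hat Q_{n,s}$.

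*Remark 1* Since $L_j=\sum_{k=1}^j\frac{k}{s-j+k}\mathbf 1\{N=k\}$, the substitution $r=s-j+k$ turns (3) into equation (17) of RSW, read with their Remark 1. Order statistics are numbered from smallest to largest, as specified in Romano et al. (2008b, Sect. 1).

**Theorem 1** *Let the hypotheses $H_i:\theta_i(P)=\theta_{0,i}$, $i=1,\dots,s$, be tested with the statistics (5). Assume that*

(i) *$J_n(P)$ converges weakly to the law $J$ of a random vector $(Y_1,\dots,Y_s)$;*

(ii) *$(Y_i:i\in I(P))$ is exchangeable and has continuous one-dimensional marginals;*

(iii) *each $\hat\sigma_{n,i}$ converges in probability to a constant $\sigma_i(P)>0$;*

(iv) *$\rho(J_n(P),J_n(\hat P_n))\to0$ in probability.*

*Then the bootstrap procedure satisfies*
$$
\limsup_{n\to\infty}\mathrm{FDR}_P\le\alpha.
$$

This is Theorem 1 of RSW without the assumption of connected support. The proof rests on one lemma about the recursion (3).

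**Lemma 1** *Let $1\le m\le s$. For $j=1,\dots,m$, let $Z^j$ be a random vector in $\mathbb R^j$ with law $Q_j$ and continuous one-dimensional marginals. Suppose that, for some constant $C$,*
$$
\Pr\{Z^j_{(i)}\in B\}\le C\,\Pr\{Z^i_{(i)}\in B\}\qquad\text{for all } i\le j\le m\text{ and Borel } B\subseteq\mathbb R. \tag{6}
$$
*Let $\hat c_n=(\hat c_{n,1},\dots,\hat c_{n,m})$ be generated by random laws $\hat Q_{n,j}$ with $\rho(\hat Q_{n,j},Q_j)\to0$ in probability. Let $V_n$, which may depend on these laws in any way, converge in distribution to $Z^m$. Then*
$$
\limsup_{n\to\infty}E\,L_m(V_n,\hat c_n)\le\alpha.
$$

*Proof* Let $c=(c_1,\dots,c_m)$ be generated by $Q_1,\dots,Q_m$. Let $F_i$ be the c.d.f. of the maximum $Z^i_{(i)}$, with $F_i(-\infty)=0$. It is continuous, because the maximum is one of finitely many atomless coordinates. We measure the error in $\hat c_{n,i}$ by
$$
e_{n,i}=|F_i(\hat c_{n,i})-F_i(c_i)|.
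$$

*Step 1: the criteria converge uniformly.* This is a version of Pólya's theorem. Let $Q^{(k)}\to Q_j$ weakly and $a^{(k)}\to a$ in $\bar{\mathbb R}^j$. For $Q_j$-almost every $x$, we have $x_{(i)}\ne a_i$ for all $i$, and then $L_j$ is constant near $(x,a)$. By the portmanteau theorem,
$$
\phi_j(Q^{(k)};a^{(k)})\to\phi_j(Q_j;a). \tag{7}
$$
Thus $\phi_j(Q_j;\cdot)$ is continuous and, since $\bar{\mathbb R}^j$ is compact, $\phi_j(Q^{(k)};\cdot)$ converges to it uniformly. This holds for every sequence $Q^{(k)}\to Q_j$, so
$$
\delta_n=\max_{j\le m}\ \sup_{a\in\bar{\mathbb R}^j}\big|\phi_j(\hat Q_{n,j};a)-\phi_j(Q_j;a)\big|\to0\quad\text{in probability}.
$$
(By left-continuity in $a$, the supremum may be taken over a countable set, so it is measurable.)

*Step 2: the errors tend to zero.* Fix $j$ and a realization of the random laws, and consider the nonincreasing functions
$$
f(t)=\phi_j(Q_j;c_1,\dots,c_{j-1},t),\qquad g(t)=\phi_j(\hat Q_{n,j};\hat c_{n,1},\dots,\hat c_{n,j-1},t).
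$$
Replacing $c_i$ by $\hat c_{n,i}$ can change $L_j(x,\cdot)$ only if $x_{(i)}$ lies in the closed interval between them. By (6), such $x$ have $Q_j$-measure at most $Ce_{n,i}$. Hence
$$
\sup_t|f(t)-g(t)|\le\eta,\qquad\text{where }\ \eta=\delta_n+C\sum_{i<j}e_{n,i}. \tag{8}
$$
If $t$ is strictly between $c_j$ and $\hat c_{n,j}$, then by (3) one of $f(t)$ and $g(t)$ is at most $\alpha$ and the other exceeds $\alpha$, so $|f(t)-\alpha|\le\eta$. As $f$ is continuous on $\bar{\mathbb R}$, it follows that $|f(\hat c_{n,j})-f(c_j)|\le2\eta$; this is trivial if $\hat c_{n,j}=c_j$. On the other hand, (2) gives $|f(\hat c_{n,j})-f(c_j)|\ge e_{n,j}/s$. Therefore
$$
e_{n,j}\le2s\Big(\delta_n+C\sum_{i<j}e_{n,i}\Big). \tag{9}
$$
By induction on $j$, each $e_{n,j}$ tends to zero in probability.

*Step 3: the decisions agree.* If the comparisons of $V_{n,(i)}$ with $\hat c_{n,i}$ and with $c_i$ have different outcomes, then $V_{n,(i)}$ lies between these two values, and so
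$$
|F_i(V_{n,(i)})-F_i(c_i)|-e_{n,i}\le0. \tag{10}
$$
The left-hand side converges in distribution to $|F_i(Z^m_{(i)})-F_i(c_i)|$. This limit is almost surely positive by (6), because $F_i(Z^i_{(i)})$ is uniform on $[0,1]$. By the portmanteau theorem, the probability of (10) tends to zero for each $i$. Consequently, by (7),
$$
E\,L_m(V_n,\hat c_n)=E\,L_m(V_n,c)+o(1)\to\phi_m(Q_m;c).
$$
The limit is at most $\alpha$, by (3) and the continuity of $\phi_m(Q_m;\cdot)$. □

*Proof of Theorem 1* For $i\le m$, we have $T_{n,i}=|Y_{n,i}|$. Hence $T_{n,I}$ converges in distribution to $(Z_1,\dots,Z_m)=(|Y_1|,\dots,|Y_m|)$, which is exchangeable with continuous marginals. For $l>m$, assumptions (i) and (iii) give
$$
T_{n,l}\ge\sqrt n\,|\theta_l(P)-\theta_{0,l}|/\hat\sigma_{n,l}-|Y_{n,l}|\to\infty\quad\text{in probability}.
$$
Thus $P(A_n)\to1$. By (4), it is enough to check the conditions of Lemma 1 for $V_n=T_{n,I}$ and $Z^j=(Z_1,\dots,Z_j)$.

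The $i$th smallest of $j$ numbers is the maximum of some $i$ of them. By exchangeability, the maximum of any $i$ specified coordinates of $Z^j$ has the law of $Z^i_{(i)}$. A union bound over the subsets of size $i$ gives (6) with $C=2^s$.

By (i) and (iv), $\rho(J_n(\hat P_n),J)\to0$ in probability. So, for any fixed distinct indices $l_1,\dots,l_j\in I$, the conditional law of $(T^*_{n,l_1},\dots,T^*_{n,l_j})$ converges weakly in probability to the law of $(Z_{l_1},\dots,Z_{l_j})$, which is $Q_j$ by exchangeability. On $A_n$ and for $j\le m$, the tuple $(k_1,\dots,k_j)$ is one of these finitely many tuples. Hence $\rho(\hat Q_{n,j},Q_j)\to0$ in probability, and the lemma applies. □

*Remark 2* Under (i)–(iv), the conclusion also holds for the one-sided hypotheses $H_i:\theta_i(P)\le\theta_{0,i}$, with the absolute values removed from $T_{n,i}$ and $T^*_{n,i}$. Take $Z_i=Y_i$ and $V_n=(Y_{n,i}:i\in I)$. Then $T_{n,I}\le V_n$ coordinatewise and the other statistics diverge, so again $P(A_n)\to1$. Since $L_m(x,c)$ is nondecreasing in $x$, the bound (4) remains true with $V_n$ in place of $T_{n,I}$. The rest of the proof is unchanged.

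## 6 The subsampling approach

We return to general hypotheses and statistics. Let $b=b_n<n$. For each set $S\subset\{1,\dots,n\}$ of size $b$, compute the $s$ statistics from $(X_i:i\in S)$, and let $U^j_S$ list the $j$ smallest of them in increasing order. Now let $\hat Q_{n,j}$ be the empirical law of the $\binom nb$ vectors $U^j_S$. The *subsampling procedure* is the stepdown procedure with the critical values generated by these laws, which are those of equation (23) of RSW.

**Theorem 2** *Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$. Assume that*

(i) *$T_{n,I}$ converges in distribution to a vector $Z$ with continuous one-dimensional marginals;*

(ii) *$T_{n,l}\to\infty$ in probability for each $l\notin I(P)$;*

(iii) *$b\to\infty$ and $b/n\to0$.*

*Then the subsampling procedure satisfies*
$$
\limsup_{n\to\infty}\mathrm{FDR}_P\le\alpha.
$$

*Proof* By (i) and (ii), $P(A_n)\to1$. Take $Z^j=(Z_{(1)},\dots,Z_{(j)})$, which has continuous marginals and satisfies (6) with $C=1$. Let $V_n$ be $T_{n,I}$ sorted in increasing order; sorting does not affect $L_m$. By (4) and Lemma 1, it remains to show that $\int h\,d\hat Q_{n,j}\to Eh(Z^j)$ in probability for each $j\le m$ and each continuous $h$ with $|h|\le1$.

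Each subsample is an i.i.d. sample of size $b$, and $P(A_b)\to1$. Hence $U^j_S$ converges in distribution to $Z^j$, and the mean of $\int h\,d\hat Q_{n,j}$ tends to $Eh(Z^j)$.

For the variance, we use the blocking device of Hoeffding (1963). Let $q=\lfloor n/b\rfloor$. For disjoint sets $S_1,\dots,S_q$ of size $b$, the average $q^{-1}\sum_r h(U^j_{S_r})$ has independent terms, so its variance is at most $1/q$. By symmetry, $\int h\,d\hat Q_{n,j}$ is the mean of these averages over all choices of $S_1,\dots,S_q$. By convexity, its variance is also at most $1/q$, which tends to zero. □

*Remark 3* Theorem 2 of RSW assumes $T_{n,i}=\tau_nt_{n,i}$ for a rate $\tau_n>0$, where $t_{n,i}$ tends in probability to zero for true hypotheses and to a positive constant for false ones. (The two cases are interchanged in their statement, but not in their proof.) When $m\ge1$, this implies (ii). Indeed $\tau_n\to\infty$, since otherwise a null statistic would tend to zero along a subsequence, contrary to (i). Their conditions of connected support and $\tau_b/\tau_n\to0$ are not needed here. In their Remark 6, they state without proof that the former can be removed by a considerably harder argument.

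*Remark 4* The usual requirement $b\to\infty$ is left implicit in RSW, and it cannot be omitted. Let $s=b=1$, let the $X_i$ be symmetric random signs, and test for a zero mean with $T_{n,1}=\sqrt n\,|\bar X_n|$. The critical value is then $1$, and the FDR tends to $\Pr\{|N(0,1)|\ge1\}>0.3$, whatever the value of $\alpha$.

## 7 Conclusion

We have reduced the validity of both procedures of RSW to the pathwise bound behind (4) and the recursive inequality (9). The two resampling schemes differ only in how the conditions of Lemma 1 are checked. For the bootstrap, exchangeability gives the domination (6) and makes the random ordering of the hypotheses harmless. For subsampling, (6) holds automatically. Like the original results, ours are pointwise in $P$ and keep $s$ fixed, and they do not settle whether the bootstrap procedure is valid without exchangeability.
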